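# Learning conductance-based synapses from firing activity: provable algorithms under bounded total conductance, and a statistical-query barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for inferring connectivity from spikes usually assume that synapses inject currents, so that the membrane potential is linear in the unknown weights. Real synapses open conductances, and then the weights multiply one another. We study a discrete-time conductance-based integrate-and-fire neuron whose $d$ input channels are all recorded. Its total conductance is at most a constant multiple of its leak, and its firing nonlinearity $f$ is unknown, nondecreasing and Lipschitz.

If the slope of $f$ is bounded below, we learn the firing probability to error $\varepsilon$ in polynomial time, whatever the input statistics. For exponential $f$, $O(d)$ operations per time bin suffice. For general $f$, the time is $(12d/k)^{O(\log(1/\varepsilon))}$, where no channel carries more than a share $1/k$ of the conductance budget. This is polynomial for dense connectivity. For every nonconstant $f$ with a flat piece, and $\ln(1/\varepsilon)\le k\le d/16$, we prove a statistical-query lower bound of $(d/4k)^{\Omega(\log(1/\varepsilon))}$ under worst-case inputs. We also give a reduction from noisy sparse parities.

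Finally, we recover excitatory, inhibitory and shunting synapses in fully recorded noisy recurrent networks of $n$ neurons. With slopes and mean driving forces bounded below, synapses that act within one bin with conductance $g\ge1/\mathrm{poly}(n)$ are found in polynomial time from $O(g^{-2}\log n)$ bins. This recording length is optimal.

**Keywords** Synaptic connectivity · Conductance-based neurons · Shunting inhibition · Online learning · Statistical queries

## 1 Introduction

Extracellular recordings reveal when neurons fire, but not how they are wired. An inverse method that recovers the wiring should run efficiently and tolerate the correlations that a recurrent network generates. It should also work without knowing how each cell turns voltage into spikes.

Karbasi et al. (2018) pursued these goals for leaky integrate-and-fire neurons with an arbitrary increasing firing nonlinearity. Their method writes the membrane potential as a linear function of the synaptic weights and solves a convex program. On hippocampal data it identified excitatory cells better than inhibitory ones, and they named more realistic neuron models as a main open direction.

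In this paper we take up that direction at the point where linearity fails. A synapse opens a conductance, which pulls the potential toward a reversal value and attenuates everything that arrived earlier. The potential becomes a polynomial of unbounded degree in the unknowns. The effect is strongest for *shunting* inhibition, whose reversal value lies inside the working range of the cell. Such a synapse raises the firing probability at some times and lowers it at others, so its average effect can vanish.

We ask when these neurons can be learned efficiently from spikes. The answer depends on whether firing carries information about the potential throughout its range. If it does, an algorithm can recycle its own past estimates, and the problem is polynomial. If it does not, the neuron can evaluate a polynomial of its inputs unobserved and reveal only the result.

Table 1 summarizes the single-neuron results. We then use them to recover the topology of noisy recurrent networks.

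**Table 1** Cost of learning the firing probability to error $\varepsilon$ under arbitrary recorded inputs. The Lipschitz nondecreasing nonlinearity $f$ and the ratio of total conductance to leak are fixed.

| Nonlinearity | Cost | Result |
|---|---|---|
| Exponential | $O(d)$ operations per bin, for $O(\varepsilon^{-4}\log d)$ bins | Theorem 2 |
| Unknown, slope bounded below | $\mathrm{poly}(d,1/\varepsilon)$ | Theorem 1(b) |
| Unknown, arbitrary | $(12d/k)^{O(\log(1/\varepsilon))}$, besides reading the data | Theorem 1(a) |
| Nonconstant with a flat piece, even if known | $(d/4k)^{\Omega(\log(1/\varepsilon))}$ for statistical queries, if $\ln(1/\varepsilon)\le k\le d/16$ | Theorem 3 |

## 2 Related work

Generalized linear models (Paninski 2004), like the method of Karbasi et al. (2018), owe their tractability to a potential that is linear in the weights. For such models an unknown monotone Lipschitz nonlinearity can be learned in polynomial time, whether or not it has a flat piece (Kalai and Sastry 2009; Kakade et al. 2011). Rigorous graph recovery has been studied for additive interactions, for example by De Santis et al. (2022) and Linkerhägner et al. (2026). Wakhloo and Mizera (2026) extract effective connectivity from high-frequency correlations in large, stationary, asynchronous networks.

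The closest work on conductances is that of Latimer et al. (2019). They fit excitatory and inhibitory conductances to spikes by maximizing a nonconcave likelihood. Ghio and Saad (2026) test a latent Ising method on simulated conductance-based networks. Burghi and Sepulchre (2024) prove convergence of adaptive observers when the voltage is measured.

The membrane equation is a bilinear system. Sattar et al. (2025) identify such systems from random inputs and linear outputs, using a number of regressors exponential in the memory length. We know of no earlier polynomial-time guarantee for learning conductance-based dynamics from spikes under arbitrary inputs.

Several of our tools are borrowed:

- The forecasting step is defensive forecasting (Vovk et al. 2005). Its combination with monotonicity follows Gopalan et al. (2023) and Gollakota et al. (2023); see also Hu et al. (2024).
- The mixture representation is in the spirit of Kalikow decompositions (Galves and Löcherbach 2013), and we sample from it as in Rahimi and Recht (2008).
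- Feeding estimates back as regressors is classical in system identification (Ljung 1977). Klivans and Meka (2017) used multiplicative weights to learn graphical models.
- Bias correction by products of residuals appears in Shah and Peters (2020).
- The statistical-query argument for parities is due to Kearns (1998). Wies et al. (2023) showed that revealing intermediate steps can make parities easy.

This paper adds three things:

1. **Efficient learning.** The potential is the fixed point of a contracting mixture of known filters. This gives global guarantees for a nonconvex model, with no assumption on the input statistics.
2. **A barrier with the same order of exponent.** Shunting synapses can run Horner's rule below threshold, which lets one neuron hide a parity.
3. **Topology.** In noisy networks we detect the excitatory and inhibitory action of a synapse separately, so shunting synapses are found even when their mean effect is zero.

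## 3 Model formulation and problem statement

**Neurons' model** Time is divided into bins, and voltages are scaled to $[0,1]$. Channel $c\in\{1,\dots,d\}$ has a recorded activation $x_c(t)\in[0,1]$, an unknown conductance $g_c\ge0$ and an unknown reversal potential $E_c\in[0,1]$. Channel $0$ is the leak, with $x_0\equiv1$. The potential obeys

$$V_{t+1}=U_t+\sum_{c=0}^{d}g_c\,x_c(t)\,(E_c-U_t),\qquad U_t=b_tV_t+(1-b_t)E_{\rm r}. \tag{1}$$

The recorded bit $b_t$ is $0$ when the neuron is reset to the unknown value $E_{\rm r}\in[0,1]$. We take $b_0=0$. Later resets may follow each spike, mark the start of each trial, or never occur.

Given the entire history before bin $t$, the neuron fires ($y_t=1$) with probability

$$p_t=f(V_t).$$

The activations and resets may depend arbitrarily on the history, including the neuron's own spikes. The learner only watches, so its internal randomness is independent of the recording.

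We use the following assumptions, whose constants are known.

**(A1) Bounded conductance.** For some $\Lambda\in(0,1]$, $R>1$ and $k\in[1,d]$,
$$\sum_{c=0}^d g_c\le\Lambda,\qquad g_0\ge\Lambda/R,\qquad g_c\le\Lambda/k\quad(c\ge1).$$
The last condition is vacuous for $k=1$. Dense connectivity corresponds to bounded $d/k$.

**(A2) Monotone firing.** The function $f:[0,1]\to[0,1]$ is nondecreasing and $L$-Lipschitz, with $L\ge1$.

**(A3) Slope bounded below** (only where stated). For $v>v'$, we have $f(v)-f(v')\ge(L/\chi)(v-v')$.

**Network model** A network consists of $n$ such neurons, all recorded, each with its own parameters and nonlinearity. Neuron $i$ has a channel with activation $y_j(t-\ell)$ and conductance $g_{ij\ell}$ for every $j\ne i$ and every lag $0\le\ell<D$. Thus $d=(n-1)D$, and delays and synaptic time courses are unknown. The channels from $j$ share a reversal potential $E_{ij}$. Each neuron is reset either after each of its spikes or not at all. There are no spikes before bin 1.

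**Problem statement** For sequences indexed by $t=1,\dots,T$, write $\langle u,v\rangle=T^{-1}\sum_tu_tv_t$ and $\|u\|^2=\langle u,u\rangle$. Our first task is to produce forecasts $\hat p_t$, each based on the past, that make $\|p-\hat p\|$ small.

Our second task concerns topology. For $D\le t<T$, let $\Delta_{ij\ell}(t)$ be the change in $p_i(t+1)$ when $y_j(t-\ell)$ is switched from $0$ to $1$, with all other spikes held fixed. All sums in the topology task run over this range of $t$. Define the mean excitatory and inhibitory effects

$$I^{\pm}_{ij\ell}=\frac1T\sum_t\max\{\pm\Delta_{ij\ell}(t),0\}.$$

Both vanish if the synapse is absent or if $\ell$ is shorter than its delay. Since (1) is nondecreasing in $U_t$, we have $I^-=0$ when $E_{ij}=1$, and $I^+=0$ when $E_{ij}=0$. For a shunting synapse both may be positive. We want to decide which of these numbers are positive.

## 4 The inference algorithms

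We first remove the unknowns from the dynamics. Add an idle channel $d+1$, with $x_{d+1}\equiv0$, $E_{d+1}=0$ and $g_{d+1}=\Lambda-\sum_{c\le d}g_c$.

A *unit* is a triple $a=(c,\sigma,\sigma')$ consisting of a channel and two bits. It maps a sequence $W$ to the sequence $Z=F_aW$ given by

$$Z_{t+1}=(1-\Lambda)\tilde Z_t+\Lambda\big[x_c(t)\,\sigma+(1-x_c(t))\,\tilde W_t\big], \tag{2}$$

where $\tilde W_t=b_tW_t+(1-b_t)\sigma'$, and likewise for $\tilde Z_t$.

There are $4(d+2)$ units. Each $F_a$ is affine, preserves the range $[0,1]$ and can be computed from the recording. Its output at bin $t$ depends only on earlier bins. A *word* $w=(a_1,\dots,a_m)$ defines the chain $F_w=F_{a_1}\circ\dots\circ F_{a_m}$.

Let $\nu$ be the following distribution on units. The channel is the leak, the idle channel or a uniformly chosen input channel, each with probability $1/3$. The two bits are independent and fair.

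### 4.1 Inference with an unknown nonlinearity

The first algorithm feeds functions of its own past forecasts into random chains. It then chooses forecasts whose errors are nearly uncorrelated with every chain output.

**Algorithm 1** (depth $m$, horizon $T$)

1. Put $J=\lceil\sqrt T\rceil$. The *seeds* are the constant functions $0$ and $1$ and the ramps $h_i(z)=\min\{1,\max\{0,Jz-i\}\}$, for $0\le i<J$.
2. Draw $N=\lceil 2T(12d/k)^m\rceil$ independent words from $\nu^{\otimes m}$.
3. The *tests* at bin $t$ are functions $\phi_t(z)$ of a candidate forecast $z$. For every seed $h$ and every drawn word $w$, they are $\pm h(z)$ and the constants $\pm(F_wh(\hat p))_t$. Their number is $M=2(N+1)(J+2)$.
4. At bin $t$, give each test a weight proportional to
$$\exp\Big(\eta\sum_{s<t}(y_s-\hat p_s)\,\phi_s(\hat p_s)\Big),\qquad\eta=\sqrt{2\ln M/T}.$$
Let $S_t(z)$ be the weighted average of the tests.
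5. If $S_t(0)\le0$, forecast $\hat p_t=0$. Otherwise, if $S_t(1)\ge0$, forecast $\hat p_t=1$. Otherwise forecast the smallest root of $S_t$.

The function $S_t$ is continuous and piecewise linear with $J$ pieces, so the root exists and is easy to find. Besides reading the data, the algorithm uses $O(mT^{5/2}(12d/k)^m)$ operations. We count each arithmetic operation or elementary function as one operation.

### 4.2 Scalable inference for exponential firing

Suppose $f$ is an increasing exponential with values in $[\mu,1]$, for a known $\mu\in(0,1)$. Put $\beta=\ln(1/\mu)$. The affine map $v\mapsto1+\beta^{-1}\ln f(v)$ sends $[0,1]$ into itself and preserves the form of (1). We may therefore assume $f(v)=e^{\beta(v-1)}$, even when the original gain is unknown. In this case single units suffice.

**Algorithm 2** At bin $t$:

1. Give unit $a$ a weight $\hat\pi_a(t)$ proportional to $\exp\big(\eta\sum_{s<t}\zeta_s(F_a\hat V)_s\big)$, where $\eta=\sqrt{2\ln(4d+8)/T}$.
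2. Set $\hat V_t=\sum_a\hat\pi_a(t)(F_a\hat V)_t$ and forecast $\hat p_t=f(\hat V_t)$.
3. Observe $y_t$ and set $\zeta_t=\mu(y_t/\hat p_t-1)$.

This algorithm stores $O(d)$ numbers and uses $O(d)$ operations per bin.

### 4.3 From forecasts to connections

Run one of the two algorithms for every neuron. For a triple $(i,j,\ell)$, let $\hat p_i^{\,0}(t+1)$ and $\hat p_i^{\,1}(t+1)$ be the forecasts obtained by rerunning it, with the same words, after setting $y_j(t-\ell)$ to $0$ and to $1$.

**Plain rule** (threshold $\gamma$). Compute $\hat I^\pm_{ij\ell}$ by using $\hat p_i^{\,1}-\hat p_i^{\,0}$ in place of $\Delta_{ij\ell}$. Report excitation if $\hat I^+>\gamma/2$, and inhibition if $\hat I^->\gamma/2$.

**Corrected rule** (lag $\ell=0$, threshold $\vartheta$). A *window* $\phi$ for neuron $i$ is the indicator of one of the sets of bins
$$\{b_t=0\},\qquad\{b_t=1,\ \hat p_i(t)\le z\},\qquad\{b_t=1,\ \hat p_i(t)>z\},$$
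where $z\in\{0,1/J,\dots,1\}$. Let $\bar p_j$ be $\hat p_j$ clipped to $[\mu,1-\mu]$, with $\mu$ as in (B2) below. Compute
$$Y_\phi=\frac1T\sum_t\phi_t\,\big(y_j(t)-\bar p_j(t)\big)\big(y_i(t+1)-\hat p_i^{\,0}(t+1)\big).$$
Report excitation if some $Y_\phi>\vartheta$, and inhibition if some $Y_\phi<-\vartheta$.

We call a report *correct* if the corresponding $I^\pm_{ij\ell}$ is positive.

## 5 Theoretical analysis

We treat a single neuron first, then the computational barrier, and then networks. All proofs are in Appendix A. Throughout, $C$ denotes an absolute constant, $\delta\in(0,1)$ and $q=1-1/R$.

### 5.1 A neuron with arbitrary inputs

The analysis rests on the following representation. Let $K_a$ be the $T\times T$ matrix of the linear part of $F_a$.

**Lemma 1** *Under (A1) there is a distribution $\pi$ on units, with $\pi\le(12d/k)\nu$, for which $F=\sum_a\pi_aF_a$ satisfies $FV=V$. Every $K_a$ has nonnegative entries, with row and column sums at most $1$. The row and column sums of $K=\sum_a\pi_aK_a$ are at most $q$.*

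Hence an average of chains of length $m$ shrinks the error of any guess of $V$ by the factor $q^m$. A crude guess needs $m$ of order $R\log(1/\varepsilon)$. Under (A3), the algorithm's own forecasts supply a guess good enough for constant depth.

**Theorem 1** *Assume (A1) and (A2), let $m\ge1$, and put*
$$\xi=\sqrt{\frac{m\ln(12d/k)+\ln(2T/\delta)}{T}}.$$
*For every input process, the following hold for Algorithm 1 with probability at least $1-\delta$.*

*(a) $\|p-\hat p\|^2\le CL\xi+8L^2e^{-2m/R}$.*

*(b) If (A3) holds and $m\ge R\ln(2\sqrt\chi)$, then $\|p-\hat p\|^2\le CL\xi$.*

In (b) the depth is independent of the accuracy, so the running time is polynomial in $d$, $L$ and $1/\varepsilon$ for fixed $R$ and $\chi$. In (a), the depth $m=\lceil R\ln(4L/\varepsilon)\rceil$ makes the last term at most $\varepsilon^2/2$. The running time is then polynomial whenever $R$ and $d/k$ are bounded. In both cases the required recording length grows only logarithmically with $d$.

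For exponential firing, the dependence on every parameter is polynomial.

**Theorem 2** *Assume (A1), and let $f$ be an increasing exponential with values in $[\mu,1]$. For every input process, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\|p-\hat p\|^2\le\frac{6R\ln(1/\mu)}{\mu}\sqrt{\frac{\ln((4d+8)/\delta)}{T}}.$$

### 5.2 Neurons whose firing hides part of the voltage range

Consider a recording made of independent trials, each starting from a reset. A *statistical-query* algorithm asks for the expectation of any $[-1,1]$-valued function of one trial, and receives an answer within a tolerance $\tau$. This covers methods that use the data through averages, such as correlograms and averaged bounded gradients.

**Theorem 3** *Fix $\Lambda\in(0,1]$ and $R>1$. Let $f$ satisfy (A2), be nonconstant, and be constant on some interval. There are $c\in(0,1]$ and $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $r=\lfloor c\ln(1/\varepsilon)\rfloor$, $k'=\max\{k,r\}$ and $d\ge16k'$.*

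*Then there are an input distribution on trials of $r+2$ bins, an integer $B\ge rd/(4k')$, and a family of*
$$M_0=\binom Br\ge\Big(\frac{d}{4k'}\Big)^r$$
*neurons with nonlinearity $f$, all satisfying (A1), such that:*

*(a) Suppose a statistical-query algorithm makes $Q$ queries and finds the set of connected channels with probability at least $1/2$, for every neuron in the family. Then $Q/\tau^2\ge M_0/2-1$. The same bound holds for finding a predictor with root mean square error at most $\varepsilon$ over a trial.*

*(b) Trials can be simulated from uniform examples of an $r$-bit parity on $B$ bits, with labels flipped with probability $1/4$. The connected channels determine the parity, and a predictor as in (a) predicts it with error at most $1/4$.*

*(c) Exhaustive search finds the connected channels from $O(\varepsilon^{-2}r\log d)$ trials, with probability at least $2/3$.*

By (c), the obstacle is computational. For $k=1$ and $\varepsilon=1/d$, the bound in (a) is $d^{\Omega(\log d)}$, while Theorem 1 gives $d^{O(\log d)}$. By (b), no algorithm achieves $d^{o(\log d)}$ unless noisy parities of logarithmic size can be learned in that time. Known algorithms for them, such as that of Valiant (2015), have an exponent linear in the size of the parity.

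The neurons in the family are reset only between trials. If $f$ vanishes on its flat piece, they fire only in the last bin of a trial, so the theorem also covers resets after every spike.

Every nonconstant piecewise linear $f$ satisfying (A2) falls under exactly one of Theorem 1(b) and Theorem 3. For this class, with $R$ fixed, the two results form a dichotomy.

**Remark 1** The construction extends to two familiar nonlinearities, as shown at the end of Appendix A.4. For a deterministic threshold, finding the connected channels needs $Q/\tau^2\ge2^{\Omega(d)}$. For the logistic function of gain $\ln^2d$, it needs $Q/\tau^2\ge d^{\Omega(\log d)}$. Exact flatness is therefore not essential.

### 5.3 Recurrent networks

To separate the effect of one spike from that of the others, we need some randomness in the network. We use one of two assumptions.

**(B1)** For each tested lag $\ell$, both values of $y_j(t-\ell)$ have probability at least $\kappa$, given all other spikes up to bin $t$.

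**(B2)** Given the past, the neurons fire independently, with probabilities in $[\mu,1-\mu]$.

Assumption (B2) implies (B1) for $\ell=0$, with $\kappa=\mu$. Neither requires stationarity or sparsity. Define the mean driving forces
$$A^\pm_{ij}=\frac1T\sum_t\max\{\pm(E_{ij}-U_i(t)),0\}.$$

**Theorem 4** *Suppose every neuron satisfies (A1) and (A2).*

*(a) Assume (B1) and let $\gamma\in(0,1)$. Use Algorithm 1 with $m=\lceil R\ln(24L/(\gamma\sqrt\kappa))\rceil$, and suppose*
$$T\ge\frac{C(L^2+D)}{\kappa^2\gamma^4}\Big(m\ln\frac{12d}{k}+\ln\frac{nDT}{\delta}\Big).$$
*With probability at least $1-\delta$, all reports of the plain rule are correct, and every effect $I^\pm_{ij\ell}\ge\gamma$ at a tested lag is reported.*

*(b) Assume (A3) and (B2). Use Algorithm 1 with $k=1$ and $m=\lceil R\ln(2\sqrt\chi)\rceil$, or Algorithm 2 if the nonlinearities are exponential. There are $C_1,C_2$, depending only on $R,L,\chi,\mu$, such that the following holds with*
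$$\vartheta=C_1\sqrt{\ln(nDT/\delta)/T}.$$
*With probability at least $1-\delta$, all reports of the corrected rule are correct, and the rule reports the sign $\pm$ whenever*
$$A^\pm_{ij}\ge C_2\sqrt\vartheta\qquad\text{and}\qquad g_{ij0}A^\pm_{ij}\ge C_2\vartheta.$$

*(c) Fix $\Lambda$, $R$ and a nonlinearity as in (b). For small $g$ and large $n$, any method needs $T=\Omega(g^{-2}\log n)$ to locate, with probability $1/2$, a synapse of conductance $g$ and mean driving force at least $1/2$.*

Part (a) allows unknown delays and flat nonlinearities, and runs in polynomial time when $R$ and $d/k$ are bounded. Part (b) runs in polynomial time for every topology when $R$ and $\chi$ are fixed. For driving forces bounded below, its recording length matches (c) up to a constant whenever $D$, $1/g$ and $1/\delta$ are at most polynomial in $n$.

## 6 Conclusion and future work

Under bounded total conductance, a conductance-based neuron can be learned from spikes in polynomial time in two situations: when its firing is sensitive to voltage everywhere, and when its connectivity is dense. When its firing hides an interval of voltages, sparse connectivity creates a quasi-polynomial barrier for statistical queries. Current-based neurons have no such barrier.

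Several questions remain open. The hard inputs of Theorem 3 repeat exactly within a trial and violate (B1), so we do not know whether the barrier survives in noisy networks. We also do not know the complexity when the slope of $f$ vanishes only at isolated points. The exponent of Algorithm 1 grows with $R$, so Algorithm 2 is the one suited to large recordings; neither has been tested numerically. Finally, our results do not cover hidden neurons.

## Appendix A. Proofs of Theorems and Lemmas

Besides the Hoeffding, Chernoff and Azuma inequalities, we use two standard facts.

**Exponential weights** (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Let $M$ experts receive arbitrary payoffs in $[-1,1]$. Weight each in proportion to $\exp(\eta\cdot\text{its past total payoff})$, with $\eta=\sqrt{2\ln M/T}$. Over $T$ rounds, no expert's total exceeds the total of the weighted average payoffs by more than $\sqrt{2T\ln M}$.

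**Schur test.** A nonnegative matrix whose row and column sums are at most $s$ has operator norm at most $s$.

### A.1 Proof of Lemma 1

Under $\pi$, choose channel $c$ with probability $g_c/\Lambda$. Then choose $\sigma$ with mean $E_c$, and independently choose $\sigma'$ with mean $E_{\rm r}$.

A unit of an input channel has $\pi_a\le1/k$ and $\nu_a=1/(12d)$. Every other unit has $\nu_a=1/12$. Hence $\pi\le(12d/k)\nu$.

In (2), the coefficient of $Z_t$ is $(1-\Lambda)b_t$, which does not depend on the unit. Averaging over $\pi$ therefore shows that $Z=FV$ satisfies
$$Z_{t+1}=(1-\Lambda)\big[b_tZ_t+(1-b_t)E_{\rm r}\big]+\sum_{c=0}^{d+1}g_c\big[x_c(t)E_c+(1-x_c(t))U_t\big].$$
Since $\sum_cg_c=\Lambda$, Eq. (1) says that $V$ satisfies the same recursion. As $b_0=0$, induction gives $Z=V$.

By (2), the entry $(K_a)_{ts}$ vanishes for $s\ge t$. For $s<t$,
$$0\le(K_a)_{ts}\le(1-x_c(s))\,\Lambda(1-\Lambda)^{t-1-s}.$$
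Summing the geometric series bounds every row and column sum by $1$. The leak is always open, so the $\pi$-average of $1-x_c(s)$ is at most $1-g_0/\Lambda\le q$. This gives the bound for $K$. □

### A.2 Proof of Theorem 1

We may assume $\xi\le1/3$, since otherwise the claims are trivial for large $C$. Write $u=p-\hat p$.

**Step 1: the errors pass every test.** The choice of $\hat p_t$ ensures $(y_t-\hat p_t)S_t(\hat p_t)\le0$. By the exponential weights bound, every test satisfies
$$\sum_t(y_t-\hat p_t)\phi_t(\hat p_t)\le\sqrt{2T\ln M}.$$
Given the words, the terms $(p_t-y_t)\phi_t(\hat p_t)$ are bounded martingale differences. The tests are closed under negation, and $\ln(M/\delta)=O(T\xi^2)$. Azuma's inequality and a union bound give, with probability at least $1-\delta/2$,
$$|\langle u,\phi(\hat p)\rangle|\le C\xi\quad\text{for every test }\phi. \tag{3}$$

**Step 2: the drawn words contain a good sample.** For the analysis only, accept each drawn word $w$ independently with probability
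$$\frac{\pi^{\otimes m}(w)}{(12d/k)^m\,\nu^{\otimes m}(w)}.$$
This is at most $1$ by Lemma 1. The expected number accepted is at least $2T$, so at least $T$ are accepted except with probability $e^{-T/4}\le\delta/4$.

The first $T$ accepted words are independent draws from $\pi^{\otimes m}$, and they are independent of the recording. Let $\bar F$ be the average of their maps $F_w$, and let $\bar K$ be its linear part.

Condition on the recording. The units of a word are independent and their maps are affine, so $F_w$ has expectation $F^m$. Thus $(F_wV)_t$ lies in $[0,1]$ and has mean $V_t$. Each row or column sum of the linear part of $F_w$ lies in $[0,1]$ and has mean at most $q^m$.

By Hoeffding's inequality and the Schur test,
$$\max_t|(\bar FV)_t-V_t|\le\xi,\qquad\|\bar K\|_{\rm op}\le q^m+\xi, \tag{4}$$
except with probability $4Te^{-2T\xi^2}\le\delta/4$. The operator bound applies to all sequences, including those that depend on the drawn words.

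**Step 3: an implicit voltage estimate.** Extend $f$ continuously to $[-1,2]$, with slope $L$ outside $[0,1]$. This preserves the slope bounds in (A2) and (A3), and the range of $f$ now contains $[0,1]$.

Choose $v_i\in[-1,2]$ with $f(v_i)=i/J$, for $0\le i\le J$. These points are increasing. Define
$$\hat V_t=v_0+\sum_{i<J}(v_{i+1}-v_i)\,h_i(\hat p_t),\qquad e=V-\hat V,\qquad u'=f(V)-f(\hat V).$$
Then $|e_t|\le2$. By monotonicity, $|u_t-u'_t|\le1/J\le\xi$.

Give the zero seed the coefficient $1-v_J$. Then $\hat V$ is an affine combination of the sequences $h(\hat p)$, with absolute coefficients summing to at most $7$. Affine maps preserve affine combinations. So $\bar F\hat V$ is also a combination of tests, with absolute coefficients summing to at most $7$. By (3),
$$\langle u,\bar F\hat V-\hat V\rangle\le C\xi.$$

Now decompose
$$e=(\bar F\hat V-\hat V)+(V-\bar FV)+\bar Ke.$$
Take the inner product with $u$, apply (4), and replace $u$ by $u'$. Since $\|u\|\le1$ and $\|e\|\le2$, we obtain
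$$\langle u',e\rangle\le C\xi+q^m\|u'\|\,\|e\|. \tag{5}$$

**Step 4: monotonicity.** By (A2), $u'_te_t\ge(u'_t)^2/L$ for every $t$.

For (a), inequality (5) gives
$$\frac{\|u'\|^2}{L}\le C\xi+2q^m\|u'\|\le C\xi+\frac{\|u'\|^2}{2L}+2Lq^{2m}.$$
Hence $\|u'\|^2\le2CL\xi+4L^2q^{2m}$.

For (b), assumption (A3) also gives $\langle u',e\rangle\ge(L/\chi)\|e\|^2$. Multiplying the two lower bounds on $\langle u',e\rangle$ yields
$$\|u'\|\,\|e\|\le\sqrt\chi\,\langle u',e\rangle.$$
Since $q^m\sqrt\chi\le1/2$, the last term of (5) can be absorbed on the left. Hence $\|u'\|^2\le L\langle u',e\rangle\le2CL\xi$.

Both claims now follow from $\|u\|^2\le2\|u'\|^2+2/J^2$ and $q\le e^{-1/R}$. □

### A.3 Proof of Theorem 2

Let $e=V-\hat V$. By induction $\hat V_t\in[0,1]$, so $\hat p_t\ge\mu$ and $|\zeta_t|\le1$. Averaging the exponential weights bound over $\pi$ gives
$$\sum_t\zeta_t\,(F\hat V-\hat V)_t\le\sqrt{2T\ln(4d+8)}.$$

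By Lemma 1, $F\hat V-\hat V=e-Ke$. Each entry of this sequence lies in $[-1,1]$ and is determined by earlier bins. Given the past, $\zeta_t$ ranges over an interval of length at most $1$ and has mean $\mu(\exp(\beta e_t)-1)$. By Azuma's inequality, with probability at least $1-\delta$,
$$\big\langle\exp(\beta e)-1,\;e-Ke\big\rangle\le\frac3\mu\sqrt{\frac{\ln((4d+8)/\delta)}{T}}. \tag{6}$$

Let $\Phi(z)=\exp(\beta z)-1-\beta z$. This function is convex and nonnegative, with $\Phi(0)=0$. Convexity, followed by Jensen's inequality with row sums at most $1$, gives
$$\Phi'(e_t)\,\big(e_t-(Ke)_t\big)\ge\Phi(e_t)-\Phi\big((Ke)_t\big)\ge\Phi(e_t)-\sum_sK_{ts}\Phi(e_s).$$
The column sums of $K$ are at most $1-1/R$. Averaging over $t$ shows that the mean of $\Phi(e_t)$ is at most $R\beta$ times the right side of (6).

Finally,
$$\Phi(e_t)=\frac{p_t}{\hat p_t}-1-\ln\frac{p_t}{\hat p_t}\ge\frac{(p_t-\hat p_t)^2}{2},$$
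because $-\ln$ has second derivative at least $1$ on $(0,1]$. □

### A.4 Proof of Theorem 3

**Constants.** Put $g_0=\Lambda/R$ and $\alpha=(\Lambda-g_0)/3$.

A maximal interval on which $f$ is constant has an endpoint in $(0,1)$. Since $f$ is Lipschitz and is nonconstant on every neighborhood of that endpoint, it has points of positive derivative arbitrarily close to it. Choose such a point $\theta\in(0,1)$ and an interior point $v_*$ of the interval, both so close to the endpoint that
$$E_\uparrow=v_*+(\theta-v_*)/\alpha\in[0,1].$$
Choose $w>0$ such that $[v_*-w,v_*+w]$ lies in the flat interval. Set $E_0=E_{\rm r}=v_*$.

**Neurons.** Divide the channels into blocks of size $n_0=\lceil k/r\rceil\le2k'/r$, and leave any remainder unused. The channels of a block are always active together. Reserve $r+1$ *probe* blocks and $r$ *lift* blocks. The number of remaining *candidate* blocks is
$$B=\lfloor d/n_0\rfloor-2r-1\ge\frac{rd}{2k'}-4r\ge\frac{rd}{4k'}.$$

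For each set $S$ of $r$ candidate blocks, define a neuron as follows.

- Each block in $S$ has total conductance $\alpha/r$ and reversal potential $v_*$. The other candidates are unconnected.
- Probe block $s\in\{0,\dots,r\}$ has total conductance $\alpha/(r+1)$ and reversal potential $v_*+(r+1)c_s/\alpha$. The numbers $c_s$ are chosen below.
- Each lift block has total conductance $\alpha/r$ and reversal potential $E_\uparrow$.

Conductance is shared equally within each block. The total is $g_0+3\alpha=\Lambda$, and each input channel has at most $\alpha/(rn_0)\le\Lambda/k$. So (A1) holds.

**Trials.** Draw $z$ uniformly from $\{0,1\}^B$ and reset the neuron in bin $0$. In each bin $s=0,\dots,r$, activate probe block $s$ and the candidate blocks $i$ with $z_i=1$. In bin $r+1$, activate only the lift blocks. The trial consists of these inputs and the spikes $y_1,\dots,y_{r+2}$.

Let $h=\sum_{i\in S}z_i$ and $X_s=U_s-v_*$. Then $X_0=0$, and for $s\le r$, Eq. (1) becomes Horner's rule:
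$$X_{s+1}=\rho_hX_s+c_s,\qquad\rho_h=1-g_0-\frac{\alpha}{r+1}-\frac{\alpha h}{r}\in[0,1].$$
Thus $X_{r+1}=\sum_sc_s\rho_h^{\,r-s}$.

Let $P$ be the polynomial of degree at most $r$ with $P(\rho_h)=(-1)^h$ for $h=0,\dots,r$. By Lagrange's formula, the sum of its absolute coefficients is at most
$$\sum_{h=0}^r\frac{2^r}{(\alpha/r)^r\,h!\,(r-h)!}=\frac{(4r/\alpha)^r}{r!}\le\Big(\frac{4e}{\alpha}\Big)^r.$$
Let $c_s$ be the coefficient of $\rho^{\,r-s}$ in $A_0P(\rho)$, where
$$A_0=\frac{\alpha w}{r+1}\Big(\frac{\alpha}{4e}\Big)^r.$$

Then $\sum_s|c_s|\le\alpha w/(r+1)$. All probe reversal potentials, and all of $V_1,\dots,V_{r+1}$, therefore lie in $[v_*-w,v_*+w]$. The first $r+1$ spikes are independent coins of bias $f(v_*)$, whatever $z$ and $S$ are.

The lift gives
$$V_{r+2}=\theta+A\,(-1)^h,\qquad A=(1-g_0-\alpha)A_0.$$
Write $\psi_S(z)=(-1)^h$. The last spike has probability $a+\frac\omega2\psi_S(z)$, where
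$$a=\tfrac12\big(f(\theta+A)+f(\theta-A)\big),\qquad\omega=f(\theta+A)-f(\theta-A).$$
For large $r$ we have $\omega\ge f'(\theta)A\ge e^{-c'r}$, with $c'$ depending only on $f$, $\Lambda$ and $R$. Choose $c$ and $\varepsilon_0$ so small that
$$\varepsilon\sqrt{r+2}\le\omega/4. \tag{7}$$

**Part (a).** Consider the reference distribution in which the last spike has probability $a$. Under neuron $S$, the expectation of a query differs from its reference value by
$$\tfrac\omega2\,\mathbb E[\psi_S(z)G(z)].$$
Here $G(z)\in[-2,2]$ is the mean change in the query when the last spike is switched on. It does not depend on $S$.

The parities are orthonormal. By Bessel's inequality, the squares of these differences sum over $S$ to at most $\omega^2\le1$. So the reference value is a valid answer for all but at most $\tau^{-2}$ sets $S$.

Fix the algorithm's randomness, and answer with reference values whenever they are valid. For all but at most $Q/\tau^2$ sets $S$, the algorithm then gives one and the same output.

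That output is correct for at most one $S$. This is clear for a set of channels. For a predictor, (7) bounds its root mean square error in the last bin by $\omega/4$, while the targets for distinct $S$ are at distance $\omega/\sqrt2$. Averaging over $S$ and the randomness gives $1/2\le(Q/\tau^2+1)/M_0$.

**Part (b).** Since $f'(\theta)>0$, we have $0<f(\theta)<1$. After decreasing $\varepsilon_0$, we may assume $a\pm\omega\in[0,1]$.

Given an example $z$ with noisy label $\lambda\in\{\pm1\}$, generate the inputs and the first $r+1$ spikes as above. Emit the last spike with probability $a+\omega\lambda$. Since $\mathbb E[\lambda\mid z]=\psi_S(z)/2$, this reproduces the trial distribution exactly, without knowledge of $S$.

Comparing a predictor's last forecast with $a$ gives a guess of $\psi_S(z)$. By (7) and Markov's inequality, the guess is wrong with probability at most $1/4$.

**Part (c).** The mean of $y_{r+2}\psi_{S'}(z)$ is $\omega/2$ for $S'=S$, and zero for every other $S'$. By Hoeffding's inequality, $O(\omega^{-2}\log M_0)$ trials identify $S$. Finally, $\omega\ge\varepsilon$ and $M_0\le d^r$. □

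**Details for Remark 1.** For a step at $\theta\in(0,1)$, take $v_*$ slightly below $\theta$. Then $\omega=1$ for every $r$. With $k=1$ and $r=\lfloor(d-1)/4\rfloor$, we get $B\ge2r$ and $M_0\ge2^r$.

For $f(v)=1/(1+e^{-\beta(v-1/2)})$, take $\theta=1/2$, fix $v_*$ slightly below it, and put $w=(\theta-v_*)/2$. A spike occurs before the last bin with probability at most $(r+1)e^{-\beta w}$. If $\tau\ge4(r+1)e^{-\beta w}$, deleting such spikes changes every query by at most $\tau/2$, so part (a) applies with $\tau/2$ in place of $\tau$. Take $k=1$, $r=\lfloor\ln d\rfloor$ and $\beta=\ln^2d$. For smaller $\tau$, the quantity $\tau^{-2}$ is itself $d^{\Omega(\log d)}$.

### A.5 Proof of Theorem 4

Apply Theorem 1 or Theorem 2 to each neuron, with confidence parameter $\delta/(2n)$. Let $\mathcal F_t$ be generated by the drawn words and all spikes up to bin $t$.

Fix $(i,j,\ell)$. Let $u_t=p_i(t+1)-\hat p_i(t+1)$. Let $u^0_t$ and $u^1_t$ be the same error on the histories with $y_j(t-\ell)$ set to $0$ and to $1$. Every concentration bound below includes a union bound over triples and windows.

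**Part (a).** Put $\varepsilon^2=\kappa\gamma^2/36$. The choices of $m$ and $T$ give $\|p_i-\hat p_i\|^2\le\varepsilon^2$.

The variable
$$\kappa\big((u_t^0)^2+(u_t^1)^2\big)-u_t^2$$
is $\mathcal F_t$-measurable and bounded by $1$ in absolute value. By (B1), its mean given the words and all other spikes up to bin $t$ is nonpositive. So is its mean given $\mathcal F_{t-D}$.

Apply Azuma's inequality on each residue class of $t$ modulo $D$. This gives
$$\kappa\big(\|u^0\|^2+\|u^1\|^2\big)\le\varepsilon^2+C\sqrt{D\ln(nDT/\delta)/T}\le2\varepsilon^2.$$
Therefore
$$|\hat I^\pm-I^\pm|\le\|u^0\|+\|u^1\|\le2\varepsilon/\sqrt\kappa=\gamma/3,$$
which proves both claims.

**Part (b).** Put $\xi_0=\sqrt{\ln(nDT/\delta)/T}$. Implied constants now depend on $R,L,\chi,\mu$. Every neuron has $\|p-\hat p\|^2=O(\xi_0)$, and clipping can only reduce this error.

Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the spikes in bin $t$ of all neurons except $j$. The quantities $\phi_t$, $u^0_t$ and $\Delta_t=\Delta_{ij0}(t)$ are $\mathcal G_t$-measurable. By (B2), $y_j(t)$ has mean $p_j(t)$ given $\mathcal G_t$.

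We have $(1-y_j(t))(u_t^0)^2\le u_t^2$ and $1-p_j(t)\ge\mu$. Azuma's inequality therefore gives $\|u^0\|^2=O(\xi_0)$.

Next, $p_i(t+1)-\hat p_i^{\,0}(t+1)=u_t^0+y_j(t)\Delta_t$. So the $t$-th summand of $Y_\phi$ has conditional mean, given $\mathcal G_t$, equal to
$$\phi_t\big[c_t\Delta_t+(p_j(t)-\bar p_j(t))\,u^0_t\big],\qquad c_t=p_j(t)(1-\bar p_j(t))\in[\mu^2,1].$$

By the Cauchy–Schwarz inequality, the second term averages to $O(\xi_0)$. The summand minus its conditional mean is bounded, is $\mathcal F_{t+1}$-measurable, and has mean zero given $\mathcal F_{t-1}$. Apply Azuma's inequality separately to even and odd $t$. For large enough $C_1$,
$$|Y_\phi-\langle\phi,c\Delta\rangle|\le\vartheta\quad\text{for every window }\phi. \tag{8}$$
Since $\phi_tc_t\ge0$, every report is correct.

It remains to show detection. Write $g=g_{ij0}$, $E=E_{ij}$ and $U_t=U_i(t)$. By (1), switching on the spike changes $V_i(t+1)$ by $g(E-U_t)$. Hence $\Delta_t$ has the sign of $E-U_t$, and
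$$(L/\chi)\,g\,|E-U_t|\le|\Delta_t|\le Lg\,|E-U_t|.$$

Let $z$ be a grid point within $1/J$ of $f_i(E)$. Let $\phi$ be the window $\{b_t=1,\ \hat p_i(t)\le z\}$, plus the window $\{b_t=0\}$ if $E_{\rm r}<E$.

Suppose $\phi_t\ne\mathbf 1\{U_t<E\}$. Then $b_t=1$ and
$$|p_i(t)-f_i(E)|\le|p_i(t)-\hat p_i(t)|+1/J.$$
By (A3), $|\Delta_t|$ is then at most $\chi g$ times the right side. Consequently
$$\langle\phi,c\Delta\rangle\ge g\Big[\frac{\mu^2L}{\chi}A^+_{ij}-\chi\big(\|p_i-\hat p_i\|+1/J\big)\Big].$$

The subtracted term is $O(\sqrt\vartheta)$. For large enough $C_2$, the hypotheses make the right side exceed $4\vartheta$. Since $\phi$ is a sum of at most two windows, (8) shows that one of them has $Y>\vartheta$. The argument for inhibition is symmetric.

**Part (c).** Give all neurons $g_0=\Lambda/R$ and $E_0=E_{\rm r}=0$. For $j\ne1$, let network $j$ have a single synapse, from $j$ to $1$. It has lag $0$, reversal potential $1$ and conductance $g\le\min\{g_0,\Lambda-g_0\}$. The potential of neuron 1 never exceeds $g/(g+g_0)\le1/2$, so the driving force is at least $1/2$ in every bin.

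Compare network $j$ with the network that has no synapses. Only the firing probability of neuron 1 differs, and by at most $Lg/g_0$. By the chain rule, the Kullback–Leibler divergence between the two recordings is at most
$$\frac{T\,(Lg/g_0)^2}{\mu(1-\mu)}.$$
Fano's inequality over the $n-1$ choices of $j$ gives $T=\Omega(g^{-2}\log n)$. □
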